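# Active prediction in ferromagnetic Potts models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labeling of a graph is drawn from a known distribution, and we have to predict it after observing $B$ vertices. For the ferromagnetic Ising chain, Mahalanabis and Štefankovič showed that adaptive selection reduces the error from order $1/B$ to order $1/B^2$. We determine, up to polylogarithmic factors, how large the gain can be in ferromagnets with $q\ge3$ labels. Our examples are Potts models without external field at any fixed temperature. Their graphs have unbounded degree and depend on the finite range of budgets considered. In one example the optimal error is of order $1/B$ without adaptivity, $1/B^r$ up to polylogarithmic factors with $r$ rounds of queries, and at most $\exp(-\Omega(B^{1/4}))$ with full adaptivity. More generally, these ferromagnets reproduce the adaptive and non-adaptive error curves of every distribution over a fixed label set, up to a constant factor in the error $\varepsilon$ and a power of $\log(1/\varepsilon)$ in the budget. We also prove that some power of $\log(1/\varepsilon)$ has to be lost.

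## 1 Introduction

Suppose that the vertices of a graph carry random labels with a known joint distribution. We may look at a limited number of them, after which we are charged for the fraction of labels that we guess incorrectly. Mahalanabis and Štefankovič [13] compared adaptive and non-adaptive strategies for this problem on the continuous limit of the ferromagnetic Ising chain. For a chain of length $L\ge1$ and a large budget $B$, the optimal errors have orders $(L/B)^2$ and $L/B$, respectively. The adaptive error is no smaller because a short stretch of flipped labels can hide between two agreeing observations.

One might expect such hidden regions to limit the gain in every model whose interactions only reward agreement. We show that with three or more labels they impose almost no limit. Fix $q\ge3$ and a temperature, and consider the $q$-label ferromagnetic Potts model with no external field. Over any prescribed finite range of budgets, suitable graphs exhibit each of the following behaviors.

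- The non-adaptive error is $\Theta(1/B)$, as on the chain, but the adaptive error is at most $\exp(-\Omega(B^{1/4}))$. Each additional round of queries gains one power of $B$, up to logarithms (Proposition 7).
- The non-adaptive and adaptive errors are $B^{-a}$ and $B^{-b}$, up to logarithms, for any given $a,b>0$ with $b/(b+1)\le a\le b$. No other pair of positive exponents occurs in any graphical model with a fixed label set (Proposition 8).
- The two error curves are those of an arbitrary given distribution, up to constant factors in the error and polylogarithmic factors in the budget (Proposition 9).

The graphs are large and have unbounded degree. The construction uses a first-order phase transition and does not apply to $q=2$.

### 1.1 Related work

The closest result is the quadratic separation in [13]. Selection of observations in graphical models is also studied in [10], with an emphasis on chains and on computational complexity, and [9] gives selection heuristics for Ising priors. In [2] the labeling is chosen by an adversary.

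Exponential gains from adaptivity are familiar in active learning [6], the basic example being a random threshold on a line. That prior forbids a second change of label, and Proposition 2 shows that a ferromagnet cannot imitate it arbitrarily well. Proposition 1 is a version of the known comparison of active and passive learning through covering numbers [1, 11]. We include a short proof by the weighted majority algorithm [12].

The idea of simulating an interaction among many vertices by a Potts clique near its critical point is due to Goldberg and Jerrum [7], who used it to prove hardness of approximate counting. We use their gadget. Since a strategy can query its interior, we prove a statement that also controls the labels there. The search that we build on top of it is a form of group testing [4].

## 2 The model

Let $\mathbf X=(X_1,\dots,X_n)$ be a random labeling. A strategy with $r$ *rounds* submits $r$ batches of queries, each of which may depend on the answers to earlier batches, and then predicts every label. Its error is the expected fraction of wrong predictions. We write $\mathrm{err}_r(B)$ for the least error of an $r$-round strategy that never makes more than $B$ queries in total. Thus $\mathrm{err}_1$ refers to non-adaptive strategies and $\mathrm{err}_\infty$ to adaptive ones. Randomization does not change these quantities.

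**Question 1** *How much smaller than $\mathrm{err}_1$ can $\mathrm{err}_\infty$ be?*

One restriction holds for every distribution.

**Proposition 1.** *If the labels take $p$ values, then for all integers $B\ge0$ and $m\ge1$,*
$$\mathrm{err}_1(m)\le 2\,\mathrm{err}_\infty(B)+\frac{2B\ln p}{m}.\tag{1}$$

Proof:
An optimal decision tree with budget $B$ has a set $\mathcal H$ of at most $p^B$ possible outputs. Draw vertices $v_1,\dots,v_m$ independently and uniformly. At step $t$ give $h\in\mathcal H$ weight $2^{-i}$, where $i$ counts its mistakes on $v_1,\dots,v_{t-1}$. Let $F_t$ be the weighted fraction of $\mathcal H$ that is wrong at $v_t$. Predicting with a random $h$ drawn according to these weights is a non-adaptive strategy, so $\mathbf E[F_t]\ge\mathrm{err}_1(m)$.

Step $t$ multiplies the total weight by $1-F_t/2$. If the output of the tree on $\mathbf X$ makes $M$ mistakes on $v_1,\dots,v_m$, then $2^{-M}\le p^B\exp(-\sum_tF_t/2)$. Take logarithms and use $\mathbf E[M]=m\,\mathrm{err}_\infty(B)$. ■

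The *ferromagnetic Potts model* on a graph, with labels $[q]=\{1,\dots,q\}$ and couplings $\beta_{uv}\ge0$, is
$$P(\sigma)\propto\exp\Big(\sum_{uv\in E}\beta_{uv}\mathbf 1[\sigma_u=\sigma_v]\Big).$$
For $q=2$ this is the Ising model. We call it a *$(q,\beta)$-ferromagnet* if the graph is simple and connected and every coupling equals $\beta$.

Ferromagnets obey a further restriction. To prove it we use the random-cluster representation [8, Chapters 1 and 3]. A Potts sample can be generated by drawing a random set of edges and giving each of its connected components (*clusters*) an independent uniform label. Any two decreasing events of this edge set are nonnegatively correlated (the FKG inequality).

**Proposition 2.** *In every ferromagnetic Potts model with $q\ge2$, for every integer $B\ge1$,*
$$\mathrm{err}_\infty(B)\ge\frac1{2(B+1)}\left(\frac{\mathrm{err}_1(B)}{2B}\right)^{2B}.$$

Proof:
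Let $\delta=\mathrm{err}_1(B)$, which we may assume to be positive. Let $d(u,v)$ be the probability that $u$ and $v$ lie in different clusters. Given a nonempty set $U$ of at most $B$ vertices, we can query $U$ and predict each $v$ by its $d$-nearest element. Hence the average of $\min_{u\in U}d(u,v)$ over $v$ is at least $\delta$, and this minimum is at least $\delta/2$ for at least a $\delta/2$ fraction of the vertices. It follows that $B+1$ independent uniform vertices have all pairwise distances at least $\delta/2$ with probability at least $(\delta/2)^B$.

Fix such a tuple, and let $p_i$ be the probability that it meets at least $i$ clusters. For $i\le B$, let $E_{uv}$ be the event that the tuple can be split into $i$ nonempty, mutually disconnected groups with $u$ and $v$ in the same group. There are at most $B^2$ such events, they are decreasing, and their union has probability $p_i$. If $E_{uv}$ holds and $u,v$ are disconnected, then the tuple meets at least $i+1$ clusters. By FKG, $p_{i+1}\ge p_i\delta/(2B^2)$, and so $p_{B+1}\ge(\delta/2B^2)^B$.

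Given that the tuple meets $B+1$ clusters, its $q^{B+1}$ labelings are equally likely. An optimal decision tree has at most $q^B$ outputs, so it then mislabels a vertex of the tuple with probability at least $1/2$. The expected number of its mistakes on the random tuple is $(B+1)\,\mathrm{err}_\infty(B)$. ■

**Question 2** *Which pairs of error curves allowed by (1) occur in ferromagnets?*

## 3 Potts model with three or more labels

From now on $q\ge3$ and $\beta>0$ are arbitrary and fixed. We first work in a model with interactions among many vertices, and then pass to graphs.

Take a finite forest of complete binary trees. We call its elements *nodes*, to distinguish them from the labeled vertices. Roots have depth $0$. Each node $u$ *owns* a finite set $V_u$ of vertices, and these sets are disjoint. There is one further vertex $g$. The vertices have nonnegative weights $w_v$ that sum to $1$, and the error of a prediction is the weight of the mislabeled vertices.

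For a non-root node $u$, let $S_u$ consist of $g$ and all vertices owned in the subtree of $u$. Give $u$ a *switch* $z_u\in\{0,1\}$. The *forest model* is the distribution
$$P(\sigma,z)\propto\prod_{u:\,z_u=1}\gamma_u\,\mathbf 1[\sigma\text{ is constant on }S_u].\tag{2}$$
The numbers $\gamma_u>0$ are chosen as follows. For fixed $\sigma_g$, the partition function of the subtree of $u$ satisfies
$$Z_u=q^{|V_u|}\prod_{v\text{ child of }u}Z_v\;+\;\gamma_u\prod_{v\text{ strictly below }u}(1+\gamma_v),$$
where the two terms correspond to $z_u=0$ and $z_u=1$. Working upwards from the leaves, we choose $\gamma_u$ to make the terms equal.

Call a node *active* if all switches on the path from its root to it are $0$. Roots are always active. From (2) and the choice of $\gamma_u$ we get two properties.

- **(F1)** Given $z$ and $\sigma_g$, the vertices owned by active nodes have independent uniform labels. All other vertices have label $\sigma_g$.
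- **(F2)** The switches are independent of $\sigma_g$ and can be generated from the top down. Each child of an active node is independently active with probability $1/2$. The switches below a topmost inactive node are generated independently of the rest.

Let $e_r(B)$ be the optimal weighted error with $r$ rounds and $B$ vertex queries. An *extended* strategy knows $\sigma_g$ from the start and may query switches as well as vertices. Let $e_r^*(B)$ be the corresponding optimum.

**Proposition 3.** *For every forest model and every $\eta>0$ there is a $(q,\beta)$-ferromagnet such that, for all $r$ and $B$,*
$$e_r^*(2B)-\eta\le\mathrm{err}_r(B)\le e_r(B)+\eta.$$

We prove this in Section 4.

The active nodes form a critical branching process. A tree has $2^d$ nodes at depth $d$, but on average only one of them is active. We need a tail bound for their number.

**Proposition 4.** *Let $K_d$ be the number of active nodes at depth $d$ in $k$ given trees, and let $Y=K_0+\dots+K_{j-1}+jK_{j-1}$. Then for $s>0$,*
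$$P(Y\ge4jk+4j^2s)\le e^{-s}.$$

Proof:
Given the earlier levels, $K_{d+1}$ is a sum of $2K_d$ fair bits. By Hoeffding's lemma, the conditional expectation of $e^{\theta K_{d+1}}$ is at most $e^{(\theta+\theta^2/4)K_d}$. Put
$$\lambda=\frac1{4j^2},\qquad\theta_{j-1}=(j+1)\lambda,\qquad\theta_d=\lambda+\theta_{d+1}+\theta_{d+1}^2/4.$$
As long as $\theta_{d+1}\le1/j$ we have $\theta_d\le\theta_{d+1}+2\lambda$. By induction every $\theta_d$ is at most $(3j-1)\lambda\le1/j$. Averaging over the levels from the last to the first gives $\mathbf E[e^{\lambda Y}]\le e^{\theta_0k}\le e^{k/j}$. Now apply Markov's inequality. ■

The following strategy tracks the active nodes. Suppose that we want the labels of certain *targets*, owned by nodes of depth less than $j$ in $k$ given trees. Suppose also that every node owns at least $t$ vertices of weight zero, called *flags*.

**Search with stride $\ell$.** Mark the $k$ roots, and query $g$ in the first round. In round $i=1,\dots,\lceil j/\ell\rceil$ do the following for every marked node $u$ of depth $(i-1)\ell$.

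1. Query all targets owned in the top $\ell$ levels of the subtree of $u$.
2. If $i\ell<j$, query $t$ flags of each descendant of $u$ at depth $i\ell$. Mark that descendant if one of the answers differs from $\sigma_g$.

At the end predict $\sigma_g$ for every unqueried vertex.

Only active nodes get marked. A target is mispredicted only if its owner is active and some node on the path to the owner shows $t$ flags equal to $\sigma_g$. For a target at depth $d$, this has probability at most
$$d\,2^{-d}\,3^{-t}.\tag{3}$$

Next we show that long strides are expensive for every strategy. A query is made *at* $u$ if it asks for $z_u$ or for a vertex of $V_u$.

**Proposition 5.** *For an extended strategy with $r<\infty$ rounds and budget $B$, the expected number of active nodes of depth $d$ at which a query is made is at most $B\,2^{-d/r}$.*

Proof:
The case $d=0$ is trivial, so let $\ell=\lceil d/r\rceil\ge1$. Call a node *exposed* if it is a root or lies on the path from a root to a node at which a query was made in an earlier round.

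At the start of a round, condition on all answers so far, on which exposed nodes are active, and on all switches in the subtrees of exposed inactive nodes. By (F1) and (F2), the unexposed children of exposed active nodes, and their subtrees, still follow the branching rule.

Consider a query at $u$ in this round, and let $a$ be the deepest exposed node on the path to $u$. Suppose that $a$ is active and that $u$ is at least $\ell$ levels below it. Let $u'$ be the node $\ell$ levels below $a$ on this path, and charge to the query all active nodes of depth $d$ in the subtree of $u'$. In all other cases charge nothing. The node $u'$ is active with probability $2^{-\ell}$, and an active node has on average one active node on each level of its subtree. So the conditional expected charge is at most $2^{-\ell}$, and the total expected charge is at most $B2^{-\ell}$.

Now suppose that a query is eventually made at an active node $v$ of depth $d$. The exposed part of the path to $v$ grows from depth $0$ to depth $d$ in $r$ rounds. Some query therefore extends it by at least $\ell$ levels in one round, and $v$ is charged to that query. ■

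We can now prescribe the error curves. Below, $A_j$ and $N_j$ are the intended adaptive and non-adaptive budgets for error $2^{-j}$. The condition $N_j\le2^jA_j$ is, up to constants, the restriction (1).

**Proposition 6.** *Let $A_1\le\dots\le A_J$ and $N_1,\dots,N_J$ be positive integers with $A_j\le N_j\le2^jA_j$. There is a $(q,\beta)$-ferromagnet such that, for all $j\le J$,*
$$\mathrm{err}_\infty(A_j/4)\ge\frac{2^{-j}}{25},\qquad\mathrm{err}_r\big(N_j^{1/r}/4\big)\ge\frac{2^{-j}}{25}\quad(1\le r<\infty),\tag{4}$$
$$\mathrm{err}_1\Big(4\sum_{i\le j}N_i\Big)\le2^{-j},\qquad\mathrm{err}_r\big(100j^42^{j/r}A_j\big)\le2^{-j}\quad(1\le r\le\infty).\tag{5}$$

Proof:
Put
$$D_j=\lceil2^{j-1}/j^2\rceil,\qquad d_j=\lfloor\log_2\min\{N_j,D_j\}\rfloor,\qquad k_j=\lceil N_j/2^{d_j}\rceil.$$
Then
$$d_j<j,\qquad N_j\le k_j2^{d_j}\le2N_j,\qquad k_j\le4j^2A_j,\qquad\sum_j2^{d_j-j}<2.$$
Take $4J^2A_J$ trees with levels $0,\dots,J-1$, and give every node $J$ flags. For each *scale* $j$ add two kinds of targets.

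- The first root owns $A_j$ *plain* targets. They have equal weights, with sum $2^{-j}/8$.
- Every node at depth $d_j$ of the first $k_j$ trees owns one *sparse* target of weight $2^{-j}/(8k_j)$. These weights sum to $2^{d_j-j}/8$.

The total is less than $3/8$, and $g$ receives the remaining weight. Apply Proposition 3 with $\eta=2^{-J}/600$.

We start with the lower bounds. By (F1), an unqueried vertex of an active node is mispredicted with conditional probability $1-1/q\ge2/3$, even by an extended strategy. A budget of $A_j/2$ leaves at least half of the plain targets of scale $j$ unqueried, so $e_\infty^*(A_j/2)\ge2^{-j}/24$.

On average, $k_j$ sparse targets of scale $j$ have active owners. Since $N_j^{1/r}\le k_j2^{d_j/r}$, Proposition 5 shows that with $r$ rounds and budget $N_j^{1/r}/2$, on average at most $k_j/2$ of them are queried. Thus $e_r^*(N_j^{1/r}/2)\ge2^{-j}/24$. Both bounds in (4) follow, because $1/24-1/600=1/25$.

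For the upper bounds, predicting $\sigma_g$ on all scales above $j$ costs at most $2^{-j}/4$. Querying $g$ and all targets of scales at most $j$ takes at most $1+3\sum_{i\le j}N_i$ queries. This proves the first bound in (5).

For the second bound, query the plain targets of scales at most $j$ in the first round. Search for the sparse targets of these scales in the first $k=4j^2A_j$ trees, with $t=j$ and stride $\ell=\lceil j/r\rceil$ (take $\ell=1$ if $r=\infty$). This uses at most $r$ rounds. A node owns at most $j$ of these targets, so each marked node causes at most $j2^{\ell+1}\le4j2^{j/r}$ queries.

By Proposition 4 with $s=2j$, fewer than $24j^3A_j$ nodes are marked, except with probability $e^{-2j}\le2^{-j}/3$. Outside this event the number of queries is at most
$$1+jA_j+96j^42^{j/r}A_j\le100j^42^{j/r}A_j.$$
We stop if the budget would be exceeded. By (3), the targets missed by the search contribute at most $j3^{-j}/8\le2^{-j}/8$. The error is therefore at most $(1/4+1/3+1/8)2^{-j}+\eta\le2^{-j}$. ■

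Our first application keeps the non-adaptive rate of the Ising chain.

**Proposition 7.** *For every $B_0$ there is a $(q,\beta)$-ferromagnet such that, for all integers $2\le B\le B_0$,*
$$\frac1{200B}\le\mathrm{err}_1(B)\le\frac{16}B,\qquad\mathrm{err}_\infty(B)\le2^{\,1-(B/100)^{1/4}},$$
*and for all $1\le r\le B$,*
$$\frac1{50\,(4B)^r}\le\mathrm{err}_r(B)\le2\left(\frac{1600\,r^4\log_2^4B}{B}\right)^r.$$

Proof:
Use Proposition 6 with $A_j=1$, $N_j=2^j$ and $J=\lceil B_0\log_2(4B_0)\rceil$. The lower bounds follow from (4) with $j=\lceil r\log_2(4B)\rceil$.

For the upper bounds on $\mathrm{err}_1$ and $\mathrm{err}_\infty$, use (5) with $j=\lfloor\log_2B\rfloor-3$ and $j=\lfloor(B/100)^{1/4}\rfloor$, respectively. (The bound $2^{-j}$ is trivial when $j\le0$.) For $r$ rounds, take the largest integer $j\ge0$ with $100j^42^{j/r}\le B$. Then $j+1\le2r\log_2B$, so maximality gives $2^{(j+1)/r}>B/(1600r^4\log_2^4B)$. ■

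Say that a pair $(a,b)$ of positive numbers is *realized* by a class of distributions if there is a constant $C$ with the following property. For every $B_0$, some member of the class has both $B^a\,\mathrm{err}_1(B)$ and $B^b\,\mathrm{err}_\infty(B)$ between $(\log_2B)^{-C}$ and $(\log_2B)^C$ for all $4\le B\le B_0$. The rates in [13] correspond to the pair $(1,2)$.

**Proposition 8.** *The following are equivalent:*

1. *$(a,b)$ is realized by $(q,\beta)$-ferromagnets;*
2. *$(a,b)$ is realized by distributions over some fixed finite label set;*
3. *$b/(b+1)\le a\le b$.*

Proof:
The first statement implies the second. Given the second, $\mathrm{err}_\infty\le\mathrm{err}_1$ yields $a\le b$, and (1) with $m=\lceil B^{b+1}\rceil$ yields $a(b+1)\ge b$.

Given the third, $A_j=\lceil2^{j/b}\rceil$ and $N_j=\lceil2^{j/a}\rceil$ satisfy the assumptions of Proposition 6. For $J$ large enough, (4) and (5) show that $\mathrm{err}_1(B)=\Theta(B^{-a})$ and that $\mathrm{err}_\infty(B)$ lies between $\Omega(B^{-b})$ and $O(B^{-b}\log^{4b}B)$ for $4\le B\le B_0$. The constants depend only on $a$ and $b$. ■

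The same argument applies to curves that are not power laws. Let $Q_r^\mu(\varepsilon)$ be the least integer budget for which $\mathrm{err}_r\le\varepsilon$ under the distribution $\mu$.

**Proposition 9.** *For every distribution $\mu$ with $p\ge2$ labels and every $J$, there is a $(q,\beta)$-ferromagnet $G$ such that, for all $\varepsilon=2^{-j}$ with $1\le j\le J$,*
$$Q^G_\infty(\varepsilon)\le100j^4\big(1+Q^\mu_\infty(\varepsilon)\big),\qquad Q^\mu_\infty(\varepsilon)\le4\,Q^G_\infty(\varepsilon/26),$$
$$Q^G_1(\varepsilon)\le4j\big(1+Q^\mu_1(\varepsilon)\big),\qquad Q^\mu_1(4\varepsilon)\le4\lceil\ln p\rceil\,Q^G_1(\varepsilon/26).$$
*The statement becomes false if $100j^4$ is replaced by a function that is $o(j/\log^2j)$.*

Proof:
Let $A_j=1+Q^\mu_\infty(2^{-j})$ and $N_j=\min\{1+Q_1^\mu(2^{-j}),\,2^jA_j\}$. Both sequences are nondecreasing, and $A_j\le N_j\le2^jA_j$. By (1) we have $Q^\mu_1(4\cdot2^{-j})\le2^jA_j\lceil\ln p\rceil$, and therefore $Q^\mu_1(4\cdot2^{-j})\le N_j\lceil\ln p\rceil$. The four inequalities now follow from (4) and (5).

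For the last claim let $i\ge4$, and let $\mu$ be uniform on the $2^i$ nondecreasing binary strings of length $2^i-1$. Binary search gives $Q_\infty^\mu(\varepsilon)\le i$ for every $\varepsilon$. A non-adaptive strategy mispredicts each unqueried position with probability at least $2^{-i}$, since two of the strings differ only there. Thus $Q_1^\mu(2^{-i-1})\ge2^{i-1}$.

Put $B=2^{i-4}$ and $j=J=i2^i$. The fourth inequality, applied with $\varepsilon=2^{-i-3}$, forces $\mathrm{err}_1(B)>2^{-i-8}$ in $G$. Proposition 2 then gives $\mathrm{err}_\infty(B)>2^{-j}$. Hence
$$\frac{Q^G_\infty(2^{-j})}{1+Q^\mu_\infty(2^{-j})}\ge\frac{2^{i-4}}{i+1}=\Omega\big(j/\log^2j\big).$$
■

At a single scale no logarithms need to be lost. Taking $s$ large in the next proposition shows that, for fixed $q$, the term of order $B/m$ in (1) is optimal up to a constant factor.

**Proposition 10.** *Let $j,s$ be positive integers, $B=16j^2s^2$ and $m=2^jB/128$. There is a $(q,\beta)$-ferromagnet with*
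$$\mathrm{err}_\infty(B)\le2e^{-s}\qquad\text{and}\qquad\mathrm{err}_1(m)\ge\frac{B}{256\,m}.$$

Proof:
Take $js$ trees with levels $0,\dots,j-1$. Every node owns $s$ flags and every leaf owns $js$ targets. Divide the weight equally among the $4m$ targets.

The search with stride $1$ and $t=s$ makes at most $1+2sY$ queries. By Proposition 4 this is at most $B$, except with probability $e^{-s}$. Together with (3), this gives $e_\infty(B)\le\frac32e^{-s}$.

An extended one-round strategy with budget $2m$ omits at least half of the targets, and it chooses them independently of the switches. Each omitted target has an active owner with probability $2^{1-j}$. Hence $e_1^*(2m)\ge\frac23\,2^{-j}$. Since $B/(256m)=2^{-j-1}$, Proposition 3 with a small $\eta$ completes the proof. ■

## 4 Proof of Proposition 3

For a probability vector $x\in\mathbb R^q$ write $y=x-(1/q,\dots,1/q)$ and
$$f_b(x)=\frac b2\|y\|_2^2-\sum_{a=1}^qx_a\ln(qx_a).$$
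Let $x^{(a)}$ be the vector with coordinate $a$ equal to $1-1/q$ and all other coordinates equal to $1/(q(q-1))$. We use the following description of the critical point of the mean-field Potts model.

**Proposition 11.** (see [5, 3]) *Let $q\ge3$ and $b_c=\frac{2(q-1)}{q-2}\ln(q-1)$. Then $f_{b_c}\le0$, with equality exactly at the uniform vector and at $x^{(1)},\dots,x^{(q)}$.*

Note that $b_c<q$. This is the inequality $\ln z<(z^2-1)/(2z)$, valid for $z>1$, at $z=q-1$.

The gadget of [7] consists of $t$ *terminals* and a *core* of $M$ vertices. Any two core vertices have coupling $b/M$, and each terminal has coupling $M^{-3/4}$ with each core vertex. Let $\sigma$ label the terminals, let $\tau$ label the core, and let $x$ be the vector of label frequencies in $\tau$. Up to a factor independent of the labels, the Potts weight is
$$W_b(\sigma,\tau)=q^{-M}\exp\Big(\frac{bM}2\|y\|_2^2+M^{1/4}\sum_{i=1}^ty_{\sigma_i}\Big).$$

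**Proposition 12.** *For all $t\ge1$ and $\gamma,\xi>0$ there are $M$, $b>0$, $Z>0$ and probability distributions $\kappa_0,\dots,\kappa_q$ on $[q]^M$ such that, for every $\sigma\in[q]^t$,*
$$\sum_\tau\Big|\frac{W_b(\sigma,\tau)}Z-\kappa_0(\tau)-\gamma\sum_{a=1}^q\mathbf 1[\sigma=(a,\dots,a)]\,\kappa_a(\tau)\Big|\le\xi.\tag{6}$$

Proof:
Near the uniform vector, $f_{b_c}(x)=-\frac{q-b_c}2\|y\|_2^2+O(\|y\|_2^3)$. In the simplex choose disjoint open balls $U_0,U_1,\dots,U_q$ of the same small radius, centered at the uniform vector and at $x^{(1)},\dots,x^{(q)}$. By Proposition 11 and compactness, the radius and a constant $c\in(0,1)$ can be chosen so that the following hold whenever $|b-b_c|\le c$.

- On $U_0$, all coordinates are at least $1/(2q)$ and $f_b(x)\le-c\|y\|_2^2$.
- On $U_a$ with $a\ge1$, we have $x_a\ge x_{a'}+1/4$ for all $a'\ne a$.
- Outside the balls, $f_b\le-c$.

Let $W_b^0(\tau)=q^{-M}e^{bM\|y\|_2^2/2}$. The sum of $W_b^0$ over the labelings with a given frequency vector $x$ lies between $(M+1)^{-q}e^{Mf_b(x)}$ and $e^{Mf_b(x)}$. On $U_0$, Stirling's formula improves the upper bound to $O(M^{-(q-1)/2}e^{Mf_b(x)})$. Writing $\tau\in U_a$ when its frequency vector lies in $U_a$, define
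$$Z_b=\sum_{\tau\in U_0}W_b^0(\tau),\qquad R_b=\sum_{\tau\in U_a}W_b\big((a,\dots,a),\tau\big).$$
By symmetry $R_b$ does not depend on $a\ge1$. For large $M$ the law of large numbers gives $Z_b\ge1/2$. Comparison with a Gaussian integral gives $Z_b=O(1)$, uniformly in $b$.

At $b=b_c-c$, the function $f_b$ is negative and bounded away from zero on $U_a$, so $R_b\to0$ as $M\to\infty$. At $b=b_c+c$ we have $f_b(x^{(a)})>0$, so $R_b\to\infty$. By continuity, for every large $M$ some $b$ in between satisfies $R_b=\gamma Z_b$. Fix this $b$ and let $Z=Z_b$. Let $\kappa_0$ be proportional to $W_b^0$ on $U_0$, and let $\kappa_a$ be proportional to $W_b((a,\dots,a),\cdot)$ on $U_a$. Each is zero elsewhere.

It remains to bound the sum in (6). On $U_0$ put $\rho=\sqrt M\,\|y\|_2$. The ratio $W_b/W_b^0$ differs from $1$ by at most $tM^{-1/4}\rho e^{t\rho}$. So $U_0$ contributes at most
$$O(M^{-1/4})\sum_{x}M^{-(q-1)/2}\rho\,e^{t\rho-c\rho^2}=O(M^{-1/4}),$$
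because the sum over frequency vectors is a Riemann sum with Gaussian decay in dimension $q-1$.

On $U_a$ the summands vanish if $\sigma=(a,\dots,a)$. For any other $\sigma$ we have $W_b(\sigma,\tau)\le e^{-M^{1/4}/4}W_b((a,\dots,a),\tau)$, so the contribution is at most $\gamma e^{-M^{1/4}/4}$. The remaining labelings contribute at most $2(M+1)^qe^{-cM+tM^{1/4}}$. All three bounds tend to zero. ■

**Proof of Proposition 3:**
For every non-root node $u$, attach a gadget with terminals $S_u$, parameter $\gamma_u$ and a new core. We compare the resulting Potts model with the following distribution $P_0$. Draw $(\sigma,z)$ from (2). Then label the cores independently, using for the core of $u$ its distribution $\kappa_0$ if $z_u=0$ and its distribution $\kappa_{\sigma_g}$ if $z_u=1$.

Multiplying the approximations in (6) over all $u$ and expanding the product gives exactly the unnormalized weights of $P_0$ on vertex and core labels. Their total is at least $1$. The number of gadgets, the numbers $\gamma_u$ and the number of labelings $\sigma$ do not depend on $\xi$. For small $\xi$ the Potts model is therefore within total variation distance $\eta/4$ of $P_0$.

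Next we make all couplings equal to $\beta$. Summing out the interior of a path of $\ell\ge2$ edges with coupling $\beta$ leaves between its ends the coupling
$$\beta_\ell=\ln\frac{1+(q-1)\lambda^\ell}{1-\lambda^\ell},\qquad\lambda=\frac{e^\beta-1}{e^\beta+q-1}\in(0,1).$$
These numbers are positive and tend to zero, and the couplings of parallel paths add. We can thus replace the coupling of each pair of vertices, including pairs with coupling zero, by a nonempty bundle of paths, to any desired accuracy. The new graph is simple and connected. We choose the accuracy so that the distribution of the old vertices is within $\eta/2$ of $P_0$.

Finally we implement the weights. To every vertex $v$ with $w_v>0$ attach a clique of $\lceil w_vT\rceil$ vertices, one of which is $v$, with all couplings $\beta$. By symmetry among the labels, this does not change the distribution of the existing vertices.

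As $T\to\infty$, these cliques are all monochromatic with probability tending to $1$. Indeed, a labeling of a clique of size $h$ with $i$ vertices outside a largest label class has at least $ih/4$ disagreeing edges. The total weight of the non-constant labelings, relative to that of the constant ones, is thus at most $\sum_{i\ge1}(qh)^ie^{-\beta ih/4}=o(1)$. Moreover, the fraction of all vertices that lie in the clique of $v$ tends to $w_v$.

A strategy for the forest model can be run on the final graph, copying its prediction for $v$ to the clique of $v$. This gives $\mathrm{err}_r(B)\le e_r(B)+\eta/2+o(1)$.

Conversely, an extended strategy can simulate any strategy for the graph.

- A vertex of the forest model is queried directly.
- For a vertex in the core of $u$, it queries $z_u$ and samples that core as in $P_0$.
- For an interior vertex of a path, it obtains the labels of both ends by the first two rules and samples the path given its ends.
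- For a vertex in the clique of $v$, it queries $v$ and samples the clique given $\sigma_v$.

Each core, path and clique is sampled only once. A query to the graph requires at most two extended queries, and these depend only on the vertex requested. Hence the number of rounds is preserved.

The joint distribution of $\sigma$ and the simulated answers is within $\eta/2$ of the true one. For $v$, output the prediction made for a uniformly random vertex of its clique. We obtain $e_r^*(2B)\le\mathrm{err}_r(B)+\eta/2+o(1)$. Neither $o(1)$ term depends on the strategy, so one large $T$ works for all $r$ and $B$. ■

## 5 Conclusion

With at least three labels and no restriction on the graph, ferromagnets admit essentially every relation between adaptive and non-adaptive error that arbitrary graphical models admit (Propositions 8, 9 and 10). In particular, at the non-adaptive rate of the Ising chain, the quadratic gain of [13] can be replaced by a stretched exponential one (Proposition 7).

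Two gaps remain. The smallest possible power of $\log(1/\varepsilon)$ in the adaptive bound of Proposition 9 lies between $1$ and $4$. Also, we do not know the best exponent in place of $1/4$ in Proposition 7. It cannot exceed $1$, since querying every vertex that appears in a decision tree shows that $\mathrm{err}_1(q^B)\le\mathrm{err}_\infty(B)$. It would also be interesting to know which error curves occur on planar graphs.
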